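\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\bf Proof.}}{\hfill$\square$\vskip.4cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
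\newcommand{\bc}{\mathbf{c}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds and Exact Minima for the Number of\\ Real Critical Rank-One Approximations of a Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few real critical points the least-squares functional of rank-one tensor approximation can have. For a generic real tensor of size $n_1\times\dots\times n_d$ we show that there are at least $\nu$ of them, where $\nu$ counts the tuples $0\le p_i<n_i$ whose bitwise exclusive-or is zero, that is, the losing positions of Nim in the index box. At least $\nu-1$ of them are saddle points at which alternating least squares is stationary. The bound is the exact minimum, in every order, if at most two dimensions exceed $9$. For third-order tensors of size $I\le J\le K$ it is also exact if $K\ge I+J-1$, $K\le12$ or $K=16$, and its error is always bounded in terms of $I$ alone. For example, the minimum is $7$ for $3\times3\times3$ tensors, which have $37$ complex critical points, and $256$ for $16\times16\times16$ tensors. Exactness in all formats is left open.
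\end{abstract}

\section{Introduction}

The singular value decomposition lists all critical points of the rank-one approximation problem for a matrix: a generic real $I\times J$ matrix has $\min(I,J)$ of them, and all are real. For a tensor $\T\in\R^{n_1\times\dots\times n_d}$ of order $d\ge3$, the corresponding problem is the rank-one case of the canonical polyadic decomposition. One minimizes
\begin{equation}\label{obj}
\J(\mathcal X)=\tfrac12\|\T-\mathcal X\|_F^2,\qquad \mathcal X=\x_1\circ\dots\circ\x_d\neq0 .
\end{equation}
The critical points correspond to the singular vector tuples of $\T$ \cite{DDV,Lim}. Each of them is a point at which the alternating least-squares (ALS) method stands still.

The number of complex critical points of a generic tensor was found by Friedland and Ottaviani \cite{FO}. It grows exponentially in $n$ for $n\times n\times n$ tensors \cite{EZ}. The number of real ones depends on $\T$. Draisma and Horobe\c{t} \cite{DH} determined its Gaussian average, and Robeva and Seigal \cite{RS} described the orthogonally decomposable case. For symmetric tensors, Kozhasov \cite{Koz} showed that all eigenvectors can be real; lower bounds and Morse inequalities for real eigenvectors are given in \cite{Mac,BT}.

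The problem of interest here is the \emph{least} number of real critical points of a generic tensor of a given size. The closest earlier result known to us is due to Kindermann and Navasca \cite[Section 3.2]{KN}. They eliminate one factor of a third-order tensor and apply Morse theory to the reduced functional on a product of two spheres. If its extrema are nondegenerate, they obtain a nonextremal point at which ALS halts. If all its critical points are nondegenerate and the two remaining factors lie in $\R^3$, they obtain five critical points up to sign. Their hypothesis is restrictive, since it fails for every $n\times n\times n$ tensor with $n\ne1,2,4,8$ (Remark~\ref{rem:KN}).

In this paper we prove that a generic tensor of any size has at least
\begin{equation}\label{nu}
\nu(n_1,\dots,n_d)=\#\{(p_1,\dots,p_d)\ :\ 0\le p_i<n_i,\ \ p_1\oplus\dots\oplus p_d=0\}
\end{equation}
real critical points, where $\oplus$ is binary addition without carries (Theorem~\ref{thm:lower}). The tuples in \eqref{nu} are the losing positions of the game of Nim \cite{Bou}. For $n\times n\times n$ tensors the bound lies between $\frac34n^2$ and $n^2$. It follows that ALS generically has at least $\nu-1$ stationary saddle points.

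The larger part of the paper constructs open sets of tensors with exactly $\nu$ real critical points. We succeed in every order when at most two dimensions exceed $9$, and for sizes $I\le J\le K$ when $K\ge I+J-1$, $K\le12$ or $K=16$ (Theorem~\ref{thm:sharp}). For all third-order sizes, the minimum differs from $\nu$ by at most a constant depending on $I$ (Theorem~\ref{thm:asym}). The examples are tensor trains \cite{Ose} whose links carry rapidly decreasing weights. As the weights separate, the critical point equations split into small problems, which we solve by Schur complements. Several building blocks come from Hurwitz matrices, which were used in \cite{LNSU} for a different extremal question on rank-one approximation. The cases $10\le K\le12$ and $K=16$ show that the bound remains exact beyond the range of such matrices.

\section{Preliminaries}

Vectors are written as bold lower-case letters, matrices as bold upper-case letters and tensors as calligraphic letters. Coordinates are numbered from $0$, the standard basis is $\e_0,\e_1,\dots$, and $S^{n-1}$ is the unit sphere of $\R^n$. Tensors have order $d\ge3$ and dimensions $n_i\ge2$. We set
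\[
F_\T(\x_1,\dots,\x_d)=\langle\T,\x_1\circ\dots\circ\x_d\rangle\qquad\text{on }S^{n_1-1}\times\dots\times S^{n_d-1}.
\]

\begin{definition}
A smooth function is \emph{regular} if it has finitely many critical points, all nondegenerate and with nonzero value. A tensor $\T$ is regular if $F_\T$ is. A \emph{singular tuple} is a critical point of $F_\T$, taken up to the $2^d$ sign changes of the factors. The number of singular tuples is $s(\T)$, and
\[
\mu(n_1,\dots,n_d)=\min\{s(\T)\ :\ \T\in\R^{n_1\times\dots\times n_d}\text{ regular}\}.
\]
\end{definition}

On a manifold of dimension zero, every point counts as a nondegenerate critical point.

Almost every tensor is regular (see also \cite{Hu}). Indeed, at each point the linear map $\T\mapsto(F_\T,dF_\T)$ is onto. By parametric transversality, for almost all $\T$ the section $dF_\T$ is transverse to zero and $(F_\T,dF_\T)$ has no zero. By compactness and the implicit function theorem, the regular tensors form an open set on which $s$ is locally constant. Hence $\mu$ is the least value that $s$ takes on a set of positive measure, and it does not depend on the precise meaning of ``generic''. Both $\mu$ and $\nu$ are symmetric in their arguments.

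We use the following classical facts. Let $X$ be a closed manifold, and let $b_j(X)=\dim H_j(X;\F)$ and $b(X)=\sum_jb_j(X)$.
\begin{enumerate}
\item A function on $X$ with only nondegenerate critical points has at least $b_j(X)$ critical points of index $j$ (Morse inequalities, \cite{Mil}).
\item If a finite $2$-group $G$ acts smoothly on $X$, its fixed set satisfies $b(X^G)\le b(X)$ (Smith inequality, \cite[Chapter III]{Bre}).
\item In the Cayley--Dickson basis of the octonions $\mathbb O=\R^8$ we have $\e_r\e_p=\pm\e_{r\oplus p}$, and $\e_0,\dots,\e_3$ span the associative subalgebra $\mathbb H$. Moreover $\|ab\|=\|a\|\|b\|$ and $\langle a,bc\rangle=\langle a\bar c,b\rangle=\langle\bar ba,c\rangle$. For every $n$ there are an $m$ and an $m\times m$ matrix $\bH(\x)$, linear in $\x\in\R^n$, with $\bH(\x)^T\bH(\x)=\|\x\|^2\bI$ (Hurwitz--Radon). See \cite{Sha}.
\end{enumerate}

\section{The least squares functional and its critical points}

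Write $\mathcal X=\sigma\,\x_1\circ\dots\circ\x_d$ with unit vectors $\x_i$ and $\sigma\neq0$. Then
\begin{equation}\label{split}
\J=\tfrac12\|\T\|_F^2-\tfrac12F_\T^2+\tfrac12(\sigma-F_\T)^2 .
\end{equation}
So for a regular tensor, $\J$ has exactly $s(\T)$ critical points, and they are nondegenerate. We shall often eliminate one factor, as in \cite{DDV,KN}.

\begin{lemma}\label{lem:elim}
Let $\Phi:Y\to\R^n$ be a smooth map on a manifold. Put $g(\x,w)=\langle\x,\Phi(w)\rangle$ on $S^{n-1}\times Y$ and $f=\|\Phi\|^2$.
\begin{enumerate}
\item[(i)] The function $g$ has no critical point of value zero if and only if $d\Phi$ is onto at every zero of $\Phi$.
\item[(ii)] The other critical points of $g$ are $(\pm\Phi(w)/\|\Phi(w)\|,w)$, where $w$ is critical for $f$ and $f(w)>0$. They are nondegenerate if and only if $w$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
A point is critical if and only if $\Phi(w)=g\,\x$ and $\langle\x,d\Phi\rangle=0$. This gives (i) and the first part of (ii). Near such a point with $f>0$, take orthonormal coordinates $\mathbf t$ for the component of $\x$ perpendicular to $\Phi(w)$. Then $g=\pm\sqrt{f(w)}\sqrt{1-\|\mathbf t\|^2}$, which gives the rest.
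\end{proof}

\begin{remark}\label{rem:KN}
The function studied in \cite{KN} is $f=\|\Phi\|^2$ with $\Phi(\bb,\bc)=\T\bullet_{2,3}(\bb,\bc)$, the contraction of $\T$ with two unit vectors. For an $n\times n\times n$ tensor with $n\ne1,2,4,8$, the map $\Phi$ has a zero, because there is no real division algebra of dimension $n$ \cite{BM,Ker}. The Hessian of $f$ there is $2\,d\Phi^Td\Phi$, of rank at most $n<2n-2$. Thus the minima of $f$ are always degenerate. For this reason we apply Morse theory before the elimination.
\end{remark}

\subsection{The lower bound}

Let $X$ be the set of rank-one tensors of norm one. It is the quotient of the product of spheres by the sign changes of an even number of factors. Hence it is a closed connected manifold of dimension $\Delta=\sum_i(n_i-1)$. The function $F_\T$ descends to $X$, and each singular tuple gives two critical points $\pm\mathcal X$ there.

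\begin{theorem}\label{thm:lower}
If all critical points of $F_\T$ are nondegenerate, then $s(\T)\ge\nu(n_1,\dots,n_d)$. In particular $\mu\ge\nu$ in every format.
\end{theorem}
\begin{proof}
Choose $k$ with $2^k\ge\max n_i$ and identify the integers below $2^k$ with $G=\F^k$. Let $\gamma\in G$ act on tensors by
\[
(\gamma\mathcal X)_{p_1\dots p_d}=(-1)^{\gamma\cdot(p_1\oplus\dots\oplus p_d)}\,\mathcal X_{p_1\dots p_d}.
\]
This changes the signs of some coordinates in each factor, so it preserves $X$. A tensor is fixed by $G$ if and only if $p_1\oplus\dots\oplus p_d=0$ throughout its support. The support of a rank-one tensor is a product set, and changing a single index changes the Nim sum. So the support of a fixed point is a single tuple, and $X^G$ consists of the $2\nu$ points $\pm\e_{p_1}\circ\dots\circ\e_{p_d}$ with Nim sum zero. The Morse and Smith inequalities give $2s(\T)\ge b(X)\ge b(X^G)=2\nu$.
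\end{proof}

\begin{remark}
By the Gysin sequence, $b(X)$ is twice the dimension of
\[
\F[t_1,\dots,t_d]/(t_1^{n_1},\dots,t_d^{n_d},\,t_1+\dots+t_d).
\]
The class $t_1+t_2$ goes back to Hopf's work on nonsingular bilinear maps \cite{Hopf}. The dimension of this algebra, with its relation to Nim addition, is known from the work of Han and Monsky \cite{HM}. The fixed point argument lets us avoid that calculation.
\end{remark}

\subsection{Saddle points and ALS}

\begin{corollary}
For a regular tensor, $\J$ has at least $\nu-1$ nondegenerate saddle points. The ALS iteration started at any of them is constant.
\end{corollary}
\begin{proof}
Let $\mathcal X\in X$ be a critical point with $F_\T(\mathcal X)>0$. It is not a local minimum of $F_\T$, since $F_\T$ is linear in $\x_1$. By \eqref{split}, it is a local maximum if and only if the associated critical point of $\J$ is a local minimum. Otherwise that point is a saddle, because $\J$ is strictly convex in $\sigma$. The critical points of $F_\T$ on $X$ of index different from $0$ and $\Delta$ therefore correspond, in pairs, to the saddles of $\J$. There are at least $b(X)-2\ge2\nu-2$ of them.

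Each ALS step minimizes a strictly convex quadratic function of one factor. At a critical point its gradient already vanishes.
\end{proof}

\section{Tensors with few critical points}

For $p\ge0$ let
\[
\Omega_p=\e_p+\operatorname{span}(\e_0,\dots,\e_{p-1}),\qquad \bD_\eps=\operatorname{diag}(1,\eps,\eps^2,\dots),
\]
where $\bD_\eps$ has the size required by the context. Every nonzero vector has exactly one multiple in $\bigcup_p\Omega_p$.

\begin{definition}
A \emph{core} in $n\ge1$ variables is a matrix $\bH(\x)$ depending linearly on $\x\in\R^n$. For a column index $p$ and a row index $q$, put
\[
g_{pq}(\z,\x,\y)=\y^T\bH(\x)\z\qquad\text{on }\Omega_p\times S^{n-1}\times\Omega_q .
\]
The core is \emph{regular} if every $g_{pq}$ is. Its \emph{counting matrix} $\mathbf N$ then has as entry $N_{qp}$ half the number of critical points of $g_{pq}$. The pair $(p,q)$ is \emph{good} if $g_{pq}$ is regular, with two critical points when $p\oplus q<n$ and none otherwise. A \emph{Nim core} is a core for which all pairs are good.
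\end{definition}

Transposes and upper left submatrices of Nim cores are Nim cores.

\subsection{Composition of cores}

Let $M$ be a closed manifold. We say that a smooth map $\bu:M\to\R^m$ \emph{has profile} $\bc=(c_0,\dots,c_{m-1})$ if, for each $p$, the function $\langle\ze,\bu(w)\rangle$ on $M\times\Omega_p$ is regular with $c_p$ critical points. Its critical point equations are $u_j=0$ for $j<p$ and $\langle\ze,d\bu\rangle=0$, and its critical values are the numbers $u_p$.

\begin{lemma}\label{lem:glue}
Let $\bu:M\to\R^m$ have profile $\bc$, and let $\bH$ be a regular core with $m$ columns and counting matrix $\mathbf N$. Assume that $\bu$ has no zeros, or that $\bH(\x)^T$ is injective for all $\x\ne0$. Then, for all sufficiently small $\eps>0$, the map
\[
M\times S^{n-1}\ni(w,\x)\longmapsto\bH(\x)\bD_\eps\bu(w)
\]
has profile $2\mathbf N\bc$.
\end{lemma}
\begin{proof}
Fix a row index $q$ and put $\bv(\x,\y)=\bH(\x)^T\y$ on $S^{n-1}\times\Omega_q$. We must count the critical points of $\Psi_\eps=\langle\bv,\bD_\eps\bu\rangle$. They are the solutions of
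\begin{equation}\label{crit}
\langle\bD_\eps\bv,d\bu\rangle=0,\qquad\langle\bD_\eps\bu,d\bv\rangle=0 .
\end{equation}

1. \emph{Existence.} Fix $p$. On the set where $u_pv_p\ne0$, introduce further unknowns $\z,\ze\in\Omega_p$ and consider
\begin{equation}\label{sys}
\begin{gathered}
u_j=\eps^{p-j}u_pz_j,\qquad v_j=\eps^{p-j}v_p\zeta_j\qquad(j<p),\\
\langle\ze,d\bu\rangle+\sum_{j>p}\eps^{j-p}\frac{v_j}{v_p}\,du_j=0,\qquad
\langle\z,d\bv\rangle+\sum_{j>p}\eps^{j-p}\frac{u_j}{u_p}\,dv_j=0 .
\end{gathered}
\end{equation}
For $\eps>0$ the first line determines $\z$ and $\ze$. The second line then becomes \eqref{crit}, divided by $\eps^pv_p$ and $\eps^pu_p$ respectively.

The system is also smooth at $\eps=0$. There it separates into the critical point equations of $\langle\ze,\bu\rangle$ on $M\times\Omega_p$ and those of $g_{pq}=\langle\z,\bv\rangle$. By regularity it has $2N_{qp}c_p$ solutions, all with $u_pv_p\ne0$ and invertible Jacobian. The implicit function theorem continues them to small $\eps>0$. After $\z$ and $\ze$ are eliminated the Jacobian is still invertible, so we obtain nondegenerate critical points of $\Psi_\eps$. Their values $\eps^pu_pv_p(1+O(\eps))$ are nonzero. They are distinct for small $\eps$, also for different $p$, because the limits of $w$, $\x$, $\y$ and of the lines spanned by $\bD_\eps\bu$ and $\bD_\eps\bv$ distinguish them.

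2. \emph{At a critical point, $\bu\ne0$ and $\bv\ne0$.} By assumption they do not both vanish. If $\bu=0\ne\bv$, rescale $\bD_\eps\bv$ to a vector $\ze\in\Omega_p$. By \eqref{crit}, $(w,\ze)$ is a critical point of $\langle\ze,\bu\rangle$ of value zero, which is excluded. If $\bv=0\ne\bu$, rescaling $\bD_\eps\bu$ gives in the same way a critical point of some $g_{pq}$ of value zero.

3. \emph{There are no other critical points.} Take any sequence of critical points with $\eps\to0$. Passing to a subsequence, we may assume that $w\to w^*$ and $\x\to\x^*$, and that the lines spanned by $\bD_\eps\bu$, $\bD_\eps\bv$ and $\y$ converge. Let the limit lines be spanned by
\[
\z^*\in\Omega_p,\qquad\ze^*\in\Omega_{p'},\qquad\y^*\in\Omega_{q'},\qquad q'\le q .
\]
The ratios $\eps^ju_j/(\eps^pu_p)$ are bounded, so $u_j=O(\eps^{p-j})$ for $j<p$. The same argument applies to the bounded vectors $\bv/y_{q'}$. Thus
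\begin{equation}\label{lim1}
u_j(w^*)=0\quad(j<p),\qquad(\bH(\x^*)^T\y^*)_j=0\quad(j<p').
\end{equation}
Rescaling \eqref{crit} and passing to the limit shows that $\x^*$ is critical for $\x\mapsto\y^{*T}\bH(\x)\z^*$ on the sphere, and that
\begin{equation}\label{lim2}
\langle\ze^*,d\bu(w^*)\rangle=0,\qquad(\bH(\x^*)\z^*)_j=0\quad(j<q).
\end{equation}
If $p'<p$, then $(w^*,\ze^*)$ is a critical point on $M\times\Omega_{p'}$ of value zero. Hence $p\le p'$, and $(\z^*,\x^*,\y^*)$ is a critical point of $g_{pq'}$. Its value is zero by \eqref{lim1} if $p<p'$, and by \eqref{lim2} if $q'<q$. Therefore $p'=p$ and $q'=q$.

It follows that the associated solutions of \eqref{sys} converge to a solution for $\eps=0$. By the uniqueness in the implicit function theorem, they are eventually among those of Step 1. So for small $\eps$ there are exactly $\sum_p2N_{qp}c_p$ critical points.
\end{proof}

\begin{proposition}\label{prop:train}
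Let $m_1=n_1$ and $m_{d-1}=n_d$. For $2\le k\le d-1$ let $\bH_k$ be an $m_k\times m_{k-1}$ Nim core in $n_k$ variables. For $2\le k\le d-2$, assume that $m_k$ is a power of two with $m_k\ge\max(n_1,\dots,n_k)$ and that $\bH_k(\x)$ is injective for $\x\ne0$. Then there are $\eps_1,\dots,\eps_{d-1}>0$ such that
\begin{equation}\label{train}
F_\T=\x_d^T\,\bD_{\eps_{d-1}}\bH_{d-1}(\x_{d-1})\,\bD_{\eps_{d-2}}\cdots\bH_2(\x_2)\,\bD_{\eps_1}\x_1
\end{equation}
defines a regular tensor with $s(\T)=\nu(n_1,\dots,n_d)$.
\end{proposition}
\begin{proof}
The function $\|\z\|^2$ has one critical point on $\Omega_p$, and it is nondegenerate. By Lemma~\ref{lem:elim}, the inclusion $S^{n_1-1}\to\R^{n_1}$ has profile $(2,\dots,2)$. For the same reason, the row $\x_d^T$ is a regular core with counting matrix $(1,\dots,1)$.

Starting from the inclusion, apply Lemma~\ref{lem:glue} to $\bH_2,\dots,\bH_{d-1}$ and $\x_d^T$ in turn. In all steps but the last, the incoming map has no zeros. In the last step, the transposed core is injective. The result is the scalar function \eqref{train}. It is regular, and its number of critical points is $2^d$ times
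\[
\#\{(r_1,\dots,r_{d-1})\ :\ r_k<m_k\text{ for all }k,\ \ r_{k-1}\oplus r_k<n_k\text{ for }2\le k\le d-1\}.
\]
The substitution $r_k=p_1\oplus\dots\oplus p_k$, $p_d=r_{d-1}$ identifies this set with the one in \eqref{nu}.
\end{proof}

For $d=3$ the proposition says that a single $J\times I$ Nim core in $K$ variables implies $\mu(I,J,K)=\nu(I,J,K)$. It remains to find Nim cores.

\subsection{Cores from Hurwitz matrices}

\begin{definition}
Let $m$ be a power of two and $n\le m$. An $m\times m$ core in $n$ variables is a \emph{Hurwitz core} if $\bH(\e_r)\e_p=\pm\e_{p\oplus r}$ for all $r,p$ and $\bH(\x)^T\bH(\x)=\|\x\|^2\bI$.
\end{definition}

Transposes of Hurwitz cores are Hurwitz cores. Let $h$ be a power of two and $n\le2h$. We split $\x=(\x',\x'')$, where $\x'$ consists of the first $\min(n,h)$ coordinates, and we split $\z,\y\in\R^{2h}$ into halves in the same way.

\begin{lemma}\label{lem:block}
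Let
\[
\bH(\x)=\begin{pmatrix}\bH_{00}(\x')&\bH_{01}(\x'')\\ \bH_{10}(\x'')&\bH_{11}(\x')\end{pmatrix},
\]
where each block is an $h\times h$ Hurwitz core and a Nim core, except that the off-diagonal blocks are zero if $n\le h$. Then every pair with $\min(p,q)<h$ is good. A pair with $p,q\ge h$ is good provided that
\begin{equation}\label{schur}
\y''^T\big(\bH_{11}-\bH_{10}\bH_{00}^{-1}\bH_{01}\big)\z''=\|\x'\|^{-2}\,\y''^T\bH_{11}\z''
\end{equation}
for all $\z''\in\Omega_{p-h}$, $\y''\in\Omega_{q-h}$ and all unit vectors $\x$ with $\x'\ne0$.
\end{lemma}
\begin{proof}
Write $g=g_{pq}$, and let $g^{ab}$ denote the functions belonging to the block $\bH_{ab}$. If $n\ge h$ and $\z'\neq0$, the vectors $\bH_{00}(\e_r)\z'$, $r<h$, form an orthogonal basis of $\R^h$. In that case
\begin{equation}\label{theta}
\y'\longmapsto\boldsymbol\theta=\big(\y'^T\bH_{00}(\e_r)\z'\big)_{r<h}
\end{equation}
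is invertible.

1. Let $p,q<h$, so that $g=\y'^T\bH_{00}(\x')\z'$. If $n\le h$ there is nothing to prove. If $n>h$, then $g=\langle\boldsymbol\theta,\x'\rangle$ with $\boldsymbol\theta\ne0$, so no critical point has $\x'=0$. Elsewhere we use the coordinates $\boldsymbol\xi=\x'/\|\x'\|$ and $\x''$, in which
\[
g=\sqrt{1-\|\x''\|^2}\;g^{00}_{pq}(\z',\boldsymbol\xi,\y').
\]
Since $g^{00}_{pq}$ is regular, the critical points of $g$ are its critical points together with $\x''=0$. They are nondegenerate and have nonzero values. There are two, as $p\oplus q<h$.

2. Let $p<h\le q$. Then $\y'$ ranges over $\R^h$ and
\[
g=\y'^T\bH_{00}(\x')\z'+\y''^T\bH_{10}(\x'')\z' .
\]
Criticality in $\y'$ forces $\x'=0$. For $n\le h$ this is impossible, in agreement with $p\oplus q\ge h$. For $n>h$ we use $\x'$, $\boldsymbol\xi=\x''/\|\x''\|$ and \eqref{theta} as coordinates on the set $\|\x'\|<1$. With $\tilde g=g^{10}_{p,q-h}(\z',\boldsymbol\xi,\y'')$ we find
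\[
g=\langle\boldsymbol\theta,\x'\rangle+\sqrt{1-\|\x'\|^2}\,\tilde g=\langle\tilde{\boldsymbol\theta},\x'\rangle+\tilde g,
\qquad
\tilde{\boldsymbol\theta}=\boldsymbol\theta-\frac{\tilde g\,\x'}{1+\sqrt{1-\|\x'\|^2}} .
\]
Thus $g$ is the sum of $\tilde g$ and a nondegenerate quadratic form in separate variables. The pair is good because $p\oplus(q-h)<n-h$ is equivalent to $p\oplus q<n$. The case $q<h\le p$ follows by transposition.

3. Let $p,q\ge h$. Now $\z'$ and $\y'$ both range over $\R^h$. At $\x'=0$ the gradient in $\y'$ is $\bH_{01}(\x'')\z''\ne0$. For $\x'\ne0$ put
\[
\tilde\z=\bH_{00}\z'+\bH_{01}\z'',\qquad\tilde\y=\y'+\bH_{00}^{-T}\bH_{10}^T\y'',\qquad\boldsymbol\xi=\x'/\|\x'\|.
\]
By \eqref{schur},
\[
g=\langle\tilde\y,\tilde\z\rangle+(1-\|\x''\|^2)^{-1/2}\,g^{11}_{p-h,q-h}(\z'',\boldsymbol\xi,\y'').
\]
The critical points are those of $g^{11}_{p-h,q-h}$ together with $\tilde\y=\tilde\z=0$ and $\x''=0$. They are nondegenerate and have nonzero values. Finally, $(p-h)\oplus(q-h)=p\oplus q$ is less than $h$, so it is less than $\min(n,h)$ exactly when it is less than $n$.
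\end{proof}

\begin{proposition}\label{prop:hur}
Every Hurwitz core is a Nim core. Hurwitz cores exist for all $n\le9$ and all powers of two $m\ge16$.
\end{proposition}
\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. A Hurwitz core of size $2h$ has the block form of Lemma~\ref{lem:block}. Setting $\x'=0$ or $\x''=0$ shows that its blocks are Hurwitz cores, hence Nim cores. For a unit vector $\x$, the identity $\bH\bH^T=\bI$ gives $\bH_{00}\bH_{10}^T+\bH_{01}\bH_{11}^T=0$. If $\x'\neq0$, it follows that $\bH_{00}^{-1}\bH_{01}=-\|\x'\|^{-2}\bH_{10}^T\bH_{11}$, and so
\[
\bH_{11}-\bH_{10}\bH_{00}^{-1}\bH_{01}=\Big(1+\frac{\|\x''\|^2}{\|\x'\|^2}\Big)\bH_{11}=\|\x'\|^{-2}\bH_{11}.
\]
This is \eqref{schur}.

Left and right octonion multiplication, $\bL(a)z=az$ and $\bR(a)z=za$, are $8\times8$ Hurwitz cores. Consider
\begin{equation}\label{sed}
\bH(\x)=\begin{pmatrix}\bL(\x')&-\bR(\x'')\\ \bR(\x'')^T&\bL(\x')^T\end{pmatrix},\qquad\x'\in\mathbb O .
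\end{equation}
For real $\x''$ we have $\bR(\x'')=\x''\bI$, and \eqref{sed} is a $16\times16$ Hurwitz core in nine variables. Block diagonal copies give larger $m$, and dropping the last variables gives smaller $n$.
\end{proof}

\subsection{Cores beyond the Hurwitz range}

By the Hurwitz--Radon theorem, there is no $16\times16$ Hurwitz core in more than nine variables. Nim cores do exist in the following further cases.

\begin{proposition}\label{prop:16}
There is a $12\times12$ Nim core in $n$ variables for $n=10,11,12$, and a $16\times16$ Nim core in $16$ variables.
\end{proposition}
\begin{proof}
For the first claim take \eqref{sed} with $\x''\in\operatorname{span}(\e_0,\dots,\e_{n-9})\subset\mathbb H$. If $8\le p,q<12$, then $\z''$ and $\y''$ also lie in $\mathbb H$. By associativity,
\[
\langle\y''\x'',\bar\x'(\z''\x'')\rangle=\langle(\y''\x'')\overline{(\z''\x'')},\bar\x'\rangle=\|\x''\|^2\langle\y'',\bar\x'\z''\rangle .
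\]
Since $\bL(\x')^T=\bL(\bar\x')=\|\x'\|^2\bL(\x')^{-1}$, this yields \eqref{schur}. By Lemma~\ref{lem:block}, the upper left $12\times12$ submatrix is a Nim core.

For the second claim take
\[
\bH(\x)=\begin{pmatrix}\bL(\x')&\bL(\x'')\\ \bL(\x'')&\bL(\x')\end{pmatrix},\qquad\x',\x''\in\mathbb O .
\]
By Lemma~\ref{lem:block}, only the pairs $p,q\ge8$ remain. Write $g_{pq}=\langle\x',\Phi'\rangle+\langle\x'',\Phi''\rangle$, and put $\z_\pm=\z'\pm\z''$ and $\y_\pm=\y'\pm\y''$. Then $\Phi'\pm\Phi''=\y_\pm\bar\z_\pm$. We apply Lemma~\ref{lem:elim} to $\Phi=(\Phi',\Phi'')$.

As $\z''$ and $\y''$ are nonzero, a zero of $\Phi$ has either $\z_+=\y_-=0$ with $\z_-,\y_+\ne0$, or the same with the signs exchanged. In the first case, varying $\z'$ and $\y'$ changes $\Phi'+\Phi''$ by $\y_+\,d\bar\z'$ and $\Phi'-\Phi''$ by $d\y'\,\bar\z_-$. Hence $d\Phi$ is onto. The second case is the same.

Now substitute $\z'=\alpha\z''$ and $\y'=\beta\y''$ with $\alpha,\beta\in\mathbb O$. Then
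\[
\|\Phi\|^2=\|\z''\|^2\|\y''\|^2\,\psi(\alpha,\beta),\qquad\psi=(1+\|\alpha\|^2)(1+\|\beta\|^2)+4\alpha_0\beta_0 .
\]
A critical point with positive value has $\z''=\e_{p-8}$, $\y''=\e_{q-8}$ and $d\psi=0$. The last condition says that $\alpha,\beta$ are real with
\[
\alpha(1+\beta^2)=-2\beta,\qquad\beta(1+\alpha^2)=-2\alpha .
\]
Its solutions are $(0,0)$ and $\pm(1,-1)$, and $\psi$ vanishes at the latter two. At the origin $\psi=1$, and the quadratic part $\|\alpha\|^2+\|\beta\|^2+4\alpha_0\beta_0$ is nondegenerate. So $g_{pq}$ is regular with two critical points, as required since $p\oplus q<16$.
\end{proof}

The last core is a weighted Toeplitz matrix. The weights take the place of an exact sum-of-squares identity.

\begin{proposition}\label{prop:toep}
If $n\ge I+J-1$, then the $J\times I$ matrix with entries $\bH(\x)_{kj}=9^{-jk}x_{j-k+J-1}$ is a Nim core in $n$ variables.
\end{proposition}
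\begin{proof}
Fix $p<I$ and $q<J$. Since $p\oplus q\le p+q<n$, we must show that $g_{pq}$ is regular with two critical points. Put $a_{jk}=9^{-jk}z_jy_k$ for $j\le p$ and $k\le q$. The function of Lemma~\ref{lem:elim} is
\[
f=\sum_s\Big(\sum_{j-k=s}a_{jk}\Big)^2 .
\]
Use $\mathbf w=(\z-\e_p,\y-\e_q)\in\R^{p+q}$ as coordinates and let $E=\mathbf w\cdot\nabla$. Then $Ea_{jk}=\omega_{jk}a_{jk}$, where $\omega_{pq}=0$ and $\omega_{jk}\in\{1,2\}$ otherwise. Hence
\[
Ef=2\sum_{j,k}\omega_{jk}a_{jk}^2+2\sum_{t\ge1}\ \sum_{j\le p-t,\ k\le q-t}(\omega_{jk}+\omega_{j+t,k+t})\,a_{jk}a_{j+t,k+t}.
\]
The weights are chosen so that
\[
a_{jk}a_{j+t,k+t}=9^{-t^2}a_{j,k+t}\,a_{j+t,k},
\]
and neither index pair on the right is $(p,q)$. Let $Q=\sum_{(j,k)\ne(p,q)}a_{jk}^2$. For fixed $t$, the inequality $2|ab|\le a^2+b^2$ gives $\sum_{j,k}|a_{j,k+t}a_{j+t,k}|\le Q$. Therefore
\[
Ef\ge\Big(2-8\sum_{t\ge1}9^{-t^2}\Big)Q\ge Q\ge c\|\mathbf w\|^2
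\]
for some $c>0$. The last step uses only the terms $a_{jq}$ and $a_{pk}$.

Thus $f$ increases along rays, so $f\ge f(0)>0$, and it has no critical point with $\mathbf w\ne0$. Comparing Taylor expansions in $Ef\ge c\|\mathbf w\|^2$ shows that $0$ is a critical point with positive definite Hessian. Lemma~\ref{lem:elim} completes the proof.
\end{proof}

\section{Sharpness of the bound}

\subsection{Exact minima}

\begin{theorem}\label{thm:sharp}
We have $\mu(n_1,\dots,n_d)=\nu(n_1,\dots,n_d)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge3$ is arbitrary and at most two of the $n_i$ exceed $9$;
\item[(b)] $d=3$ and the dimensions $I\le J\le K$ satisfy $K\le12$ or $K=16$;
\item[(c)] $d=3$ and $K\ge I+J-1$, in which case the common value is $IJ$.
\end{enumerate}
In these cases the tensors with exactly $\nu$ real critical rank-one approximations contain a nonempty open set.
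\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to supply the cores for Proposition~\ref{prop:train}.

In case (a), order the modes so that $n_2,\dots,n_{d-1}\le9$, and fix a power of two $m\ge\max(16,n_1,n_d)$. Let $\bH_k$ be an $m\times m$ Hurwitz core in $n_k$ variables, from Proposition~\ref{prop:hur}. Keep only the first $n_1$ columns of $\bH_2$ and the first $n_d$ rows of $\bH_{d-1}$.

In cases (b) and (c), place the mode of dimension $K$ in the middle. For (b) we may assume $K\ge10$, and we use the upper left $J\times I$ submatrix of a core from Proposition~\ref{prop:16}. For (c) we use Proposition~\ref{prop:toep}; here every pair $p<I$, $q<J$ has $p\oplus q<K$, so $\nu=IJ$.
\end{proof}

The threshold in (c) is the boundary format, at which the complex count also becomes independent of $K$ \cite{FO}.

\begin{corollary}
Let $n=2^k+r$ with $0\le r<2^k$. Every regular $n\times n\times n$ tensor has at least $4^k+3r^2\ge\frac34n^2$ singular triples. For $n\le12$ and $n=16$, the minimum is exactly $4^k+3r^2$:
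\[
\begin{array}{c|cccccccccccc}
n&2&3&4&5&6&7&8&9&10&11&12&16\\ \hline
\mu(n,n,n)&4&7&16&19&28&43&64&67&76&91&112&256
\end{array}
\]
\end{corollary}
\begin{proof}
In a triple with Nim sum zero, either no index or exactly two indices are at least $2^k$. There are $4^k$ triples of the first kind and $3r^2$ of the second. Moreover $4^k+3r^2-\frac34n^2=\frac14(2^k-3r)^2$.
\end{proof}

For example, quaternion multiplication restricted to $\operatorname{span}(\e_0,\e_1,\e_2)$ gives the form
\[
y_0(x_0z_0-\eps x_1z_1-\eps^2x_2z_2)+\delta y_1(x_1z_0+\eps x_0z_1)+\delta^2y_2(x_2z_0+\eps^2x_0z_2).
\]
Choose $\eps$ small and then $\delta$ small. Its real singular triples are then exactly the seven triples of coordinate vectors given by its monomials. A generic tensor near it has $37$ complex singular triples \cite{FO}, of which only seven are real.

\subsection{Third-order tensors with one fixed dimension}

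\begin{theorem}\label{thm:asym}
For every $I$ there is a constant $c(I)$ such that, for all $J\le K$,
\[
IJ-2I^2\le\nu(I,J,K)\le\mu(I,J,K)\le IJ+c(I).
\]
\end{theorem}
\begin{proof}
Let $h<2I$ be the least power of two with $h\ge I$. If $p<I$ and $q<h\lfloor J/h\rfloor$, then $p\oplus q<h\lfloor J/h\rfloor\le K$. This proves the first inequality.

For the last one, choose $m\ge2$ and an $m\times m$ core with $\bH(\x)^T\bH(\x)=\|\x\|^2\bI$ for $\x\in\R^I$. Put $\mathbf W_1(\x)=\bH(\bD_{1/2}\x)\bD_{1/2}$. Then
\[
\|\mathbf W_1(\x)\z\|^2=\|\bD_{1/2}\x\|^2\|\bD_{1/2}\z\|^2 .
\]
By Lemma~\ref{lem:elim}, $\y^T\mathbf W_1(\x)\z$ defines a regular tensor with $Im$ singular triples. Let $\y^T\mathbf W_2(\x)\z$ define a regular $I\times J\times K$ tensor with $\mu(I,J,K)$ singular triples. Scale it so that the symmetric matrices
\[
\widehat{\mathbf W}_i(\x)=\begin{pmatrix}0&\mathbf W_i(\x)^T\\ \mathbf W_i(\x)&0\end{pmatrix},\qquad i=1,2,
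\]
have disjoint spectra for every unit vector $\x$. This is possible because $\mathbf W_1(\x)$ is invertible.

Consider the tensor given by $\operatorname{diag}(\mathbf W_1(\x),\mathbf W_2(\x))$, and split $\z=(\z_1,\z_2)$ and $\y=(\y_1,\y_2)$ accordingly. At a critical point of value $\sigma$, each pair $(\z_i,\y_i)$ is zero or an eigenvector of $\widehat{\mathbf W}_i(\x)$ for $\sigma$. So one pair vanishes, and the critical points are exactly those of the two summands. At a critical point of one summand, the Hessian is the direct sum of the Hessian of that summand and $\widehat{\mathbf W}_i(\x)-\sigma\bI$, where $i$ refers to the other one. It is therefore nonsingular, and
\[
\mu(I,J+m,K+m)\le\mu(I,J,K)+Im .
\]

Repeated use of this inequality reduces the claim to $2\le J\le m+1$. In that range $\mu(I,J,K)=IJ$ for $K\ge I+J-1$, by Theorem~\ref{thm:sharp}(c). Only finitely many pairs $(J,K)$ remain.
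\end{proof}

\begin{remark}
We know of no format with $\mu>\nu$, but we have not proved equality in general. The smallest cube not covered is $13\times13\times13$, where the bound is $139$. We have also not shown that $\mu(n,n,n)$ is bounded by a polynomial in $n$.
\end{remark}

\end{document}
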